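# WHEN DOES AGREEMENT LEAD TO NASH EQUILIBRIUM?

Claude

*Autonomous unpublished manuscript*

In a discounted repeated game with finitely many actions and perfect monitoring, each of $n\ge2$ players knows his own strategy and best responds to independent beliefs about the others. We ask whether the Kalai–Lehrer assumption that beliefs are compatible with the truth can be replaced by the assumption that they are compatible with one another. If the beliefs about the play path are mutually absolutely continuous, every player is certain that play will eventually resemble an approximate Nash equilibrium. The true probability of this can nevertheless be arbitrarily small. It equals one if, for large $r$, the subjective probability of a likelihood ratio above $r$ between two players is at most $e^{-\psi(r)}$, where $\psi$ is nondecreasing and $\int^\infty\psi(r)r^{-n}dr=\infty$. For every nonnegative nondecreasing $\psi$ with a finite integral there is a counterexample. We also bound the expected time spent out of equilibrium in terms of agreement alone, with exponents that are sharp in the worst case.

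KEYWORDS: Repeated games, rational learning, absolute continuity, heterogeneous beliefs, side bets.

## 1. INTRODUCTION

THE THEORY OF RATIONAL LEARNING rests on a comparison between beliefs and the truth. Kalai and Lehrer (1993a) assume that the true distribution of play is absolutely continuous with respect to each player's belief. They conclude that the players learn to predict and, if they optimize, eventually play $\varepsilon$-like an $\varepsilon$-Nash equilibrium.

No player is assumed to know the true distribution. Differences among the beliefs themselves are more tangible, since they show up in the bets that the players would make with each other. Can compatibility with the truth be deduced from compatibility among the players?

For outside forecasters it cannot, because they may share a mistake. The Kalai–Lehrer model has a special feature, however. Each player knows his own strategy, so every random choice in the game is correctly assessed by somebody. Players with identical beliefs about the play are therefore right. We determine how far this observation extends when their beliefs differ. There are three findings.

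1. Learning has positive true probability if and only if there is no side bet on the play that every player is certain to win.

2. Agreement about which events are possible does not make learning certain, even if the likelihood ratios between the players have finite moments of all orders. We give an exact criterion on tail bounds for these ratios, and it depends on the number of players. If $D$ is the largest ratio, finite subjective expectations of $\exp(cD^{n-1})$ for some $c>0$ are enough. Finite expectations of $\exp(D^s)$ for all $s<n-1$ are not.

3. If no player considers any event more than $K$ times as likely as another player does, each expects $O(\log K)$ periods of disequilibrium, at any fixed tolerance and forecast horizon. The true expectation is $O(K^{n-1})$, and this order can be attained.

Much of the work following Kalai and Lehrer has examined their assumption. Sandroni (1998) weakens it to almost absolute continuity, which is again a relation to the truth. Nachbar (1997) and Foster and Young (2001) exhibit conflicts between prediction and optimization, while Norman (2022) and Wyeth et al. (2025) give settings in which the two can be reconciled. Levy (2015) shows that the approximate equilibrium in the conclusion cannot in general be made exact.

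Two papers are closer to our question. Nyarko (1998) imposes an absolute continuity condition among the players' ex ante beliefs, and his conclusion concerns limits of beliefs rather than actual play. Miller and Sanchirico (1999) show that persistent disagreement between two forecasters yields bets that both are sure to win. We borrow their betting interpretation. Our concern is the probability of convergence under the strategies actually used, which can be very different from its probability under any of the beliefs.

The proofs use a supermartingale form of the inequality of Loomis and Whitney (1949). For two players it is related to the bi-martingales of Aumann and Hart (1986) and to the cut-and-paste property of communication protocols (Bar-Yossef et al. (2004)). The two-player integral criterion has the same form as the sharp Orlicz condition for mappings of finite distortion (Kauhanen et al. (2003)). Counting forecast errors by relative entropy, as we do for the third finding, is a standard technique (see Gossner (2011)).

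Section 2 gives examples, and Sections 3 and 4 contain the model and the results. The positive results are proved in Section 5 and their sharpness in Section 6. Section 7 discusses the assumptions.

## 2. EXAMPLES AND ELABORATION

### Example 2.1: *Pure Strategies*

Suppose that the players use pure strategies, as in the prisoners' dilemma example of Kalai and Lehrer, and let $z$ be the resulting path. The players can make the following bet: the first to depart from $z$ pays the others, with ties broken by index. Each player is certain that he will not be the one to pay.

If some player assigns probability zero to $z$, he can also undertake to pay when $z$ occurs. Everybody is then certain to win. If all assign positive probability to $z$, no such bet exists. Thus, for pure strategies, the Kalai–Lehrer assumption is exactly the absence of a sure bet. Randomization separates the two.

### Example 2.2: *Waiting for the Opponent to Start*

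Consider matching pennies with actions 0 and 1 and payoffs $\pm1$, in which player 2 loses when the actions match. Each player believes that the other tosses a fair coin after every history. Every strategy is then a best response.

In fact, as long as nobody has played 1, each plays 1 in period $t$ with probability $\eta_t\in(0,1/2)$. After the first 1, both switch to fair coins.

Each player is certain that the switch will come, and assigns probability at most $2^{-t}$ to waiting more than $t$ periods. If it comes in period $t$, the likelihood ratio between the two beliefs is at most $1/\eta_t$. So the beliefs are mutually absolutely continuous.

Take $\eta_t=c/t^2$ with $c$ small. Both players assign finite moments of all orders to the likelihood ratio. Yet with true probability at least $1-2\sum_t\eta_t$ the switch never comes. Player 2 then loses in every period, although he could guarantee an expected payoff of zero.

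With $\eta_t=c/t$ the ratio has an exponential tail, and the switch comes almost surely. Theorem 2 shows that an exponential tail is sufficient in every two-person game.

### Example 2.3: *Waiting for Everybody*

Now let $n$ players sit in a circle, as in Jordan's (1993) three-person game. Player $i<n$ wants to match player $i+1$, and player $n$ wants to differ from player 1. Payoffs are $\pm1$, and everyone again believes that the others toss fair coins. Each actually plays 1 with a small probability $\eta$ until all play 1 in the same period. From then on they toss fair coins.

Before the switch, every player assigns probability $\eta2^{1-n}$ to its coming in the next period, and all agree on what would follow. The true probability is only $\eta^n$. Each player knows of one unlikely move that the switch requires, but it requires $n$ of them. This is why the number of players appears as an exponent in our results.

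## 3. THE MODEL AND ASSUMPTIONS

### 3.1. *The Game, Behavior, and Beliefs*

There are $n\ge2$ players. Player $i$ has a finite action set $\Sigma_i$, a stage payoff function on $\Sigma=\prod_j\Sigma_j$, and a discount factor in $(0,1)$. Monitoring is perfect. Let $H_t=\Sigma^t$, and write $z(t)\in H_t$ for the first $t$ periods of a path $z\in\Sigma^\infty$. A vector $g$ of behavior strategies induces a distribution $\mu_g$ on paths. Its continuation after a history $h$ is $g_h$.

A *system* consists of the strategies $f=(f_1,\dots,f_n)$ actually used and, for each $i$, a vector of behavior strategies $f^i=(f^i_1,\dots,f^i_n)$ describing his beliefs, with

$$f^i_i=f_i.$$

It is *rational* if each $f_i$ is a best response to $f^i_{-i}$. We write $\mu=\mu_f$ and $\mu_i=\mu_{f^i}$. The expectation $E$ is taken under $\mu$. The Kalai–Lehrer assumption is that $\mu\ll\mu_i$ for all $i$.

A history $h$ is *admissible* if $\mu_i(h)>0$ for all $i$. Since each player knows his own strategy, this implies $\mu(h)>0$. After an admissible history the continuations form a system, which is rational if the original one is. Its distributions are denoted by $\mu^h$ and $\mu_i^h$.

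### 3.2. *Agreement*

Let $\nu$ be the largest measure lying below all the $\mu_i$. Its density, with respect to any dominating measure, is the minimum of theirs.

DEFINITION 1: The *overlap* of the beliefs is $\omega=\nu(\Sigma^\infty)$. For admissible $h$, $\omega(h)$ is the overlap of the continuation system. For other $h$, $\omega(h)=0$.

Equivalently, $\omega$ is the minimum of $\sum_i\mu_i(B_i)$ over measurable partitions $(B_1,\dots,B_n)$ of the paths. Such a partition describes a bet in which player $i$ pays the others on $B_i$. So $\omega=0$ means that there is a bet which every player is certain to win.

DEFINITION 2: Suppose that the $\mu_i$ are mutually absolutely continuous. Their *disagreement* and its *tail* are

$$D=\max_{i,j}\frac{d\mu_i}{d\mu_j},\qquad T(r)=\sum_i\mu_i(D>r).$$

The bound $D\le K$ says that each player's belief contains every other player's belief with weight at least $1/K$. It is the grain of truth condition with the truth replaced by the opinions of the others.

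### 3.3. *Prediction and Equilibrium*

Write $\|\rho-\rho'\|=\sup_B|\rho(B)-\rho'(B)|$.

DEFINITION 3: The *prediction set* $P$ consists of the paths $z$ such that every $z(t)$ is admissible and $\|\mu_i^{z(t)}-\mu^{z(t)}\|\to0$ for all $i$.

We use the two notions of similar play introduced by Kalai and Lehrer. A measure $\rho$ is *$\varepsilon$-close* to $\rho'$ if some event $Q$ has probability greater than $1-\varepsilon$ under both, and $|\rho(B)-\rho'(B)|\le\varepsilon\rho'(B)$ for all events $B\subseteq Q$. A vector $g$ *plays $\varepsilon$-like* $g'$ if $\mu_g$ is $\varepsilon$-close to $\mu_{g'}$. It *plays $(\varepsilon,l)$-like* $g'$ if $|\mu_g(h)-\mu_{g'}(h)|\le\varepsilon$ for all histories of length at most $l$.

The following facts hold for any fixed repeated game (Kalai and Lehrer (1993a, Section 4; 1993b)).

FACT A: *For every $\varepsilon>0$ there is $\eta>0$ such that, in a rational system with $\mu$ $\eta$-close to every $\mu_i$, $f$ plays $\varepsilon$-like an $\varepsilon$-Nash equilibrium.*

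FACT B: *In a rational system with $\mu_i=\mu$ for all $i$, $\mu$ is the distribution induced by a Nash equilibrium.*

We say that *play converges to equilibrium* along $z$ if, for every $\varepsilon>0$ and all sufficiently large $t$, $f_{z(t)}$ plays $\varepsilon$-like an $\varepsilon$-Nash equilibrium.

In a rational system, play converges to equilibrium along every path in $P$. Indeed, suppose that $\|\rho-\rho'\|\le\delta$, and let $p,p'$ be densities of these measures. The set $\{|p-p'|>\eta p'\}$ has probability at most $\delta+2\delta/\eta$ under both. Hence $\rho$ is $\eta$-close to $\rho'$ for small $\delta$, and Fact A applies.

## 4. STATEMENT OF THE MAIN RESULTS

The first theorem requires no compatibility assumption.

THEOREM 1: *In every system:*

(i) *$\mu(P)\ge\omega^n$, and $\mu(P)=0$ if $\omega=0$;*

(ii) *for $\mu$-almost every $z$, $\omega(z(t))$ tends to 1 if $z\in P$ and to 0 otherwise;*

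(iii) *if the beliefs are mutually absolutely continuous, then $\mu_i\ll\mu$ and $\mu_i(P)=1$ for every $i$.*

By (ii), players cannot remain in partial agreement. Either all of them learn to predict, or their overlap vanishes.

Part (iii) gives absolute continuity in the direction opposite to the one Kalai and Lehrer need. Our main result identifies the tail bounds that give the other direction. Here $\log^+x=\max(\log x,0)$ and $1/0=\infty$.

THEOREM 2: (i) *Suppose that the beliefs in a system are mutually absolutely continuous and*

$$\int_1^\infty\log^+\frac1{T(r)}\,\frac{dr}{r^n}=\infty.\tag{1}$$

*Then $\mu\ll\mu_i$ for all $i$, and $\mu(P)=1$. If the system is rational, play converges to equilibrium $\mu$-almost surely.*

(ii) *For every $n\ge2$ there is an $n$-person stage game with the following property, whatever the discount factors. Let $\theta>0$, and let $\psi:[1,\infty)\to[0,\infty)$ be nondecreasing with $\int_1^\infty\psi(r)r^{-n}dr<\infty$. There is a rational system with mutually absolutely continuous beliefs such that $T(r)\le e^{-\psi(r)}$ for all large $r$, but play converges to equilibrium with $\mu$-probability at most $\theta$.*

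Thus, for nonnegative nondecreasing $\psi$, an eventual bound $T\le e^{-\psi}$ guarantees convergence in all $n$-person games if and only if $\int_1^\infty\psi(r)r^{-n}dr=\infty$. The sufficient moment condition in the introduction follows from (i) and Markov's inequality. The insufficiency of the weaker one follows from (ii), with $\psi(r)=r^{n-1}/(\log r)^2$ for large $r$.

For the last result, fix $\varepsilon>0$ and a positive integer $l$. Call a date $t$ *out of equilibrium* along $z$ if $f_{z(t)}$ does not play $(\varepsilon,l)$-like any Nash equilibrium.

THEOREM 3: *For every repeated game, $\varepsilon$, and $l$, there is a constant $C$ such that the following hold in every rational system.*

(i) *For $0<w\le1$, the $\mu$-expected number of dates that are out of equilibrium and satisfy $\omega(z(t))\ge w$ is at most $Cw^{-n}$.*

(ii) *If the beliefs are mutually absolutely continuous with $D\le K$, the expected number of dates out of equilibrium is at most $CK^{n-1}$ under $\mu$, and at most $C\log K$ under each $\mu_i$.*

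*For every $n$, each of the orders $w^{-n}$ (as $w\to0$) and $K^{n-1}$ (as $K\to\infty$) is attained by rational systems in some fixed game, with fixed $\varepsilon$ and $l$.*

## 5. FROM AGREEMENT TO TRUTH

### 5.1. *Likelihood Ratios*

Reveal the actions of each period one at a time, in the order $1,\dots,n$. This is only a device of the analysis. Let $\mathcal F_s$ be generated by the first $s$ individual actions, and call the player whose action is revealed at a step its *mover*. If $h$ is the realized atom of $\mathcal F_s$, put

$$L^i_s=\frac{\mu_i(h)}{\mu(h)},\qquad M_s=\min_iL^i_s,\qquad G_s=\Big(\prod_iL^i_s\Big)^{1/(n-1)}.$$

We use standard facts about likelihood ratios (Shiryayev (1984, Chapter VII)). Each $L^i_s$ is a nonnegative $\mu$-supermartingale. Its almost sure limit $L^i$ is the density of the part of $\mu_i$ that is absolutely continuous with respect to $\mu$. In particular, $\mu\ll\mu_i$ if and only if $L^i>0$ $\mu$-almost surely. If $\mu_i\ll\mu$, then $L_s^i=E[L^i\mid\mathcal F_s]$. Let $M$ and $G$ be the limits of $M_s$ and $G_s$.

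Knowledge of one's own strategy enters as follows: *the mover's likelihood ratio does not change at his own step.*

LEMMA 1: *$G_s$ is a $\mu$-supermartingale with $G_0=1$.*

PROOF: Let $j$ be the next mover, $p$ the true distribution of his action, and $p_i$ player $i$'s belief about it. Action $a$ multiplies $L^i_s$ by $p_i(a)/p(a)$, and $p_j=p$. Hence

$$E[G_{s+1}\mid\mathcal F_s]=G_s\sum_{a:p(a)>0}\ \prod_{i\ne j}p_i(a)^{1/(n-1)}\le G_s,$$

by the inequality of arithmetic and geometric means. *Q.E.D.*

LEMMA 2: *For every event $B$, $\nu(B)\le\mu(B)^{1/n}$. Moreover $d\nu/d\mu=M$, and $P=\{M>0\}$ up to a $\mu$-null set.*

PROOF: An atom of $\mathcal F_s$ that is $\mu$-null contains an action to which its mover gave probability zero. It is therefore $\nu$-null. For $B\in\mathcal F_s$, Hölder's inequality and $M_s^{n/(n-1)}\le G_s$ give

$$\nu(B)\le E[1_BM_s]\le\mu(B)^{1/n}(EG_s)^{(n-1)/n}\le\mu(B)^{1/n}.$$

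Every event can be approximated by such events in the measure $\mu+\nu$, so the inequality holds for all $B$.

In particular $\nu\ll\mu$. Since $\nu\le\mu_i$, its density is at most $L^i$ for every $i$. Conversely, the measure with density $M$ lies below every $\mu_i$. Thus $d\nu/d\mu=M$.

The last assertion is the usual merging argument. If $M(z)>0$, every $z(t)$ is admissible, because a likelihood ratio that reaches zero stays there. At an admissible $z(t)$,

$$1-\|\mu_i^{z(t)}-\mu^{z(t)}\|=E\big[\min(1,L^i/L^i_{nt})\mid\mathcal F_{nt}\big],$$

where $0/0=0$. The bounded variables inside the expectation converge almost surely to $1_{\{L^i>0\}}$. By dominated convergence for conditional expectations along a filtration (Blackwell and Dubins (1962)), so does the right side. *Q.E.D.*

For any probability measure $\rho$ we also have

$$1-\omega\le\sum_i\|\mu_i-\rho\|,\tag{2}$$

since densities satisfy $\min_ip_i\ge p-\sum_i(p-p_i)^+$.

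PROOF OF THEOREM 1: By Lemma 2, $\omega=EM=\nu(P)\le\mu(P)^{1/n}$, and $EM=0$ implies $\mu(P)=0$. This proves (i).

On $P$, inequality (2) applied to the continuation systems gives $\omega(z(t))\to1$. Part (i) applied to them gives $\omega(z(t))^n\le\mu(P\mid z(t))$. By Lévy's zero-one law, this tends to zero almost surely off $P$. This proves (ii).

Under mutual absolute continuity, the density $\min_jd\mu_j/d\mu_i$ of $\nu$ with respect to $\mu_i$ is positive. Hence $\mu_i\ll\nu\ll\mu$. Since $\nu$ is carried by $P$, (iii) follows. *Q.E.D.*

### 5.2. *The Integral Criterion*

In this subsection the beliefs are mutually absolutely continuous, so $L^i=d\mu_i/d\mu$. Define

$$M_*=\inf_sM_s,\qquad A(y)=\sum_i\mu_i(L^i\le y).$$

By Fubini's theorem,

$$\int_0^\infty A(y)\frac{dy}{y^2}=\sum_i\int\frac{d\mu_i}{L^i}=\sum_i\mu(L^i>0)\le n.\tag{3}$$

Learning fails when $M_s$ falls below every positive level. The next proposition shows that each level passed makes a contribution to the finite integral (3), unless the disagreement is large.

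PROPOSITION 1: *For $0<x<1$ and $K\ge1$,*

$$\frac xn\,\mu(M_*<x)\le A(eK^{n-1}x)+T(K).\tag{4}$$

PROOF: Let $\tau$ be the first $s$ with $M_s<x$, and work on $\{\tau<\infty\}=\{M_*<x\}$. Let $I$ be the first index maximizing $L^i_\tau$, and put $X=L^I_\tau$.

The mover's ratio does not change at step $\tau$, so $X\ge x$. One ratio is below $x$ and the other $n-1$ are at most $X$. Optional sampling and Lemma 1 give

$$E[L^I\mid\mathcal F_\tau]=X,\qquad E[G\mid\mathcal F_\tau]\le G_\tau\le Xx^{1/(n-1)}.$$

Put $y=eK^{n-1}x$ and $B=\{L^I>y,\ D\le K\}$. On $B$ every $L^j$ is at least $L^I/K$. Therefore, on $B$,

$$G\ge\frac{(L^I)^{n/(n-1)}}K\ge L^I(ex)^{1/(n-1)}.$$

It follows that $E[L^I1_B\mid\mathcal F_\tau]\le Xe^{-1/(n-1)}\le X(n-1)/n$. Hence

$$E\Big[\sum_iL^i\big(1_{\{L^i\le y\}}+1_{\{D>K\}}\big)\,\Big|\,\mathcal F_\tau\Big]\ge E[L^I1_{B^c}\mid\mathcal F_\tau]\ge\frac xn.$$

Integrating over $\{\tau<\infty\}$ gives (4). *Q.E.D.*

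PROOF OF THEOREM 2(i): Suppose that $q=\mu(M=0)>0$. Then $\mu(M_*<x)\ge q$ for all $x>0$. For $k=1,2,\dots$ put

$$c=\frac q{2ne},\qquad a_k=2^{-k(n-1)},\qquad y_k=\frac{T(2^k)}{ca_k}.$$

Given $0<y<1$, apply (4) with $K=2^k$ and $x=a_ky/e$. This gives $A(y)\ge2ca_ky-T(2^k)$. Thus $A(y)/y\ge ca_k$ whenever $y\ge y_k$.

A sum of distinct $a_k$'s is at most twice its largest term, so

$$\frac{A(y)}y\ge\frac c2\sum_ka_k1_{\{y\ge y_k\}}.$$

Integrate against $dy/y$ over $(0,1)$. By (3), $\sum_ka_k\log^+(1/y_k)<\infty$. Since also $\sum_ka_k\log(1/(ca_k))<\infty$, we obtain

$$\sum_ka_k\log^+\frac1{T(2^k)}<\infty.$$

As $T$ is nonincreasing, the part of the integral (1) over $[2^{k-1},2^k]$ is at most $2^{n-1}$ times the $k$th term of this series. This contradicts (1).

Therefore $M>0$ $\mu$-almost surely. The conclusions follow from Lemma 2 and Section 3.3. *Q.E.D.*

Write $\mathrm{KL}(\rho\|\rho')=\int\log(d\rho/d\rho')\,d\rho$ for relative entropy.

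COROLLARY 1: *If $D\le K$, then $\mathrm{KL}(\mu\|\mu_i)\le en^2K^{n-1}$ for all $i$.*

PROOF: Here $T(K)=0$, so $\mu$ and $\mu_i$ are equivalent. By (4) and (3),

$$E\log\frac1{L^i}\le E\log\frac1{M_*}=\int_0^1\mu(M_*<x)\frac{dx}x\le n\int_0^\infty A(eK^{n-1}x)\frac{dx}{x^2}\le en^2K^{n-1}.$$

*Q.E.D.*

### 5.3. *The Time Spent out of Equilibrium*

For admissible $h$ define

$$\alpha_m(h)=\sum_{h'\in H_m}\prod_i\mu_i^h(h')^{1/n},\qquad\alpha(h)=\int\prod_i\Big(\frac{d\mu_i^h}{d\rho}\Big)^{1/n}d\rho,$$

where $\rho$ is any dominating measure. For other $h$ put $\alpha(h)=0$. Then $\omega(h)\le\alpha(h)\le1$. By the inequality of means, $\alpha_m(h)$ is at most one and is nonincreasing in $m$.

LEMMA 3: *Given the game, $\varepsilon$, and $l$, there are $m$ and $\delta>0$ such that, in every rational system, $\alpha_m(z(t))\le1-\delta$ whenever $z(t)$ is admissible and $t$ is out of equilibrium.*

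PROOF: Suppose not. Passing to continuations, we obtain for each $m$ a rational system that is out of equilibrium at date 0 and has $\alpha_m>1-1/m$ at the empty history. Take a subsequence along which all strategies and beliefs converge at every history. Discounted payoffs are continuous under this convergence, so the limit is a rational system.

In the limit system, $\alpha_k=1$ at the empty history for every $k$. Equality in the inequality of means implies that all the $\mu_i$ coincide. At each history in their support, player $i$'s belief about $j$'s action then equals $j$'s own belief, which is correct. So all the $\mu_i$ equal $\mu$.

By Fact B, $\mu$ is induced by a Nash equilibrium. Late members of the subsequence play $(\varepsilon,l)$-like that equilibrium, a contradiction. *Q.E.D.*

PROOF OF THEOREM 3(i): Take $m$ and $\delta$ from Lemma 3. Let $h$ be admissible, and let $E_h$ denote expectation over the next $m$ periods, $h'$, under $\mu^h$. For every nonnegative function $\xi$ on $H_m$,

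$$\sum_{h'}\prod_i\mu_i^h(h')^{1/n}\xi(h')=E_h\big[G_{nm}^{(n-1)/n}\xi\big]\le(E_h\xi^n)^{1/n}.\tag{5}$$

Here $G_{nm}$ is computed in the continuation system, and we have used Hölder's inequality and Lemma 1. Moreover,

$$\alpha(h)=\sum_{h'}\prod_i\mu_i^h(h')^{1/n}\alpha(hh').\tag{6}$$

Put $Y=\alpha^n$. By (5) and (6), $Y(h)\le E_hY(hh')$. This holds trivially at inadmissible histories too.

If $\alpha_m(h)\le1-\delta$, take $\xi(h')=(\alpha(hh')-\alpha(h))^+$. Then (5) and (6) give $\alpha(h)\le(1-\delta)\alpha(h)+(E_h\xi^n)^{1/n}$, that is,

$$E_h\xi^n\ge\delta^n\alpha(h)^n.\tag{7}$$

Let $b=w^n$. Define $\Phi(y)=0$ for $y\le b$, and $\Phi(y)=y-b-b\log(y/b)$ for $y\ge b$. This function is convex and nondecreasing, and maps $[0,1]$ into $[0,1]$. So the conditional expected change in $\Phi(Y)$ over $m$ periods is always nonnegative.

If $y\ge b$ and $y'=y(1+u)^n$ with $u\ge0$, then

$$\Phi(y')-\Phi(y)-\Phi'(y)(y'-y)=b\big[(1+u)^n-1-n\log(1+u)\big]\ge bu^n.$$

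For $y'<y$ the left side is nonnegative. At a date that is out of equilibrium and has $\omega(h)\ge w$, apply this with $y=Y(h)$ and $y'=Y(hh')$. By (7),

$$E_h\Phi(Y(hh'))-\Phi(Y(h))\ge(w\delta)^n.$$

Summing along a residue class of dates modulo $m$ shows that the expected number of such dates in the class is at most $(w\delta)^{-n}$. The total is at most $m(w\delta)^{-n}$. *Q.E.D.*

PROOF OF THEOREM 3(ii): Let $\rho$ be $\mu$ or one of the $\mu_j$. These measures are all equivalent, so every history of positive $\rho$-probability is admissible.

At a date out of equilibrium, the overlap of the $m$-period forecasts is at most $\alpha_m\le1-\delta$. By the finite-horizon version of (2), some player's $m$-period forecast is at distance at least $\delta/n$ from that of $\rho$. Pinsker's inequality makes the corresponding relative entropy at least $2\delta^2/n^2$.

Apply the chain rule for relative entropy along each residue class modulo $m$. The $\rho$-expected number of dates out of equilibrium is then at most

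$$\frac{mn^2}{2\delta^2}\sum_i\mathrm{KL}(\rho\|\mu_i).$$

For $\rho=\mu$ use Corollary 1. For $\rho=\mu_j$ use $\mathrm{KL}(\mu_j\|\mu_i)\le\log K$. *Q.E.D.*

## 6. AGREEMENT WITHOUT LEARNING

We now prove the sharpness assertions. Disequilibrium will be detected by the following observation.

LEMMA 4: *Suppose that player $n$ can guarantee an expected payoff of zero, and that a path $z^0$ gives him a negative discounted payoff. There are $\varepsilon>0$ and $l$ such that no $g$ with $\mu_g(z^0(l))\ge1-\varepsilon$ plays either $\varepsilon$-like or $(\varepsilon,l)$-like an $\varepsilon$-Nash equilibrium.*

PROOF: In either case the $\varepsilon$-equilibrium would give $z^0(l)$ probability at least $1-3\varepsilon$. For large $l$ and small $\varepsilon$, player $n$'s payoff in it would be below $-\varepsilon$, which is impossible. *Q.E.D.*

In Example 2.3, every date before the switch has overlap at least $w=\eta2^{1-n}$. For small $\eta$, each such date is out of equilibrium by Lemma 4, applied to the all-zero path. Their expected number is $\eta^{-n}$. This attains the order $w^{-n}$ in Theorem 3(i).

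That example does not control $D$, because unlikely moves by different players accumulate. We need a construction in which the likelihood ratios between players are repeatedly brought back to one.

### 6.1. *The Game*

Each player sends a message, 0 or 1. Player 1 has a third message, $*$. Player $n$ also decides whether to bet. A bet pays him $2n-1$ if player 1 sends $*$ in that period, and $-1$ otherwise. Not betting pays zero. The other players' payoffs are identically zero.

Strategies and beliefs will depend only on past messages. In each period there is at most one *speaker*. The others send 0 and are believed to do so. The decision to bet is deterministic and is correctly predicted.

We describe the system by a tree of message histories. Each node $h$ carries the vector $V=(\mu_i(h))_i$, and the root carries $\mathbf 1=(1,\dots,1)$. Suppose that $V=V'+V''$, with both parts strictly positive. We say that speaker $j$ *splits off* $V'$ if he sends 1 with probability $V'_j/V_j$ and 0 otherwise, while each player $i$ believes the probability of 1 to be $V'_i/V_i$. The two successor nodes then carry $V'$ and $V''$, and the speaker's belief about himself is correct.

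### 6.2. *A Round*

Fix $K\ge4^n$, and put $\kappa_m=4^{n-1-m}/K$ for $1\le m\le n-1$. For a set $S$ of $m$ players, let $v_S$ be the vector equal to $\kappa_m$ on $S$ and to 1 off $S$. A *round with parameter $K$* starts at a node whose vector is a multiple $c\mathbf 1$.

*The opening.* Players $1,\dots,n$ speak in turn, player $j$ splitting off $cv_{\{j\}}/(2n)$. If $j$ sends 1, the opening is interrupted and the round moves to position $\{j\}$. If all send 0, the remaining vector is

$$c\Big(1-\frac{n-1+\kappa_1}{2n}\Big)\mathbf 1\ge\frac c2\mathbf 1,$$

and the round *resets*, meaning that the next round starts.

In the first period of the opening, and only then, player 1 uses $*$ in place of 1 and player $n$ bets. Player $n$ assigns probability exactly $1/(2n)$ to $*$, so he regards the bet as fair.

*Position $S$, with $1\le m=|S|\le n-2$.* The current vector is a multiple of $v_S$, which we again write as $cv_S$. Put $d=n-m\ge2$ and

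$$\sigma_m=\frac{1-\kappa_m}{2(d-1)(1-\kappa_{m+1})},\qquad\gamma_m=\frac{\kappa_m}2-d\sigma_m\kappa_{m+1}.$$

Then $\sigma_m\ge1/(4n)$ and $d\sigma_m\le1$, so $\gamma_m\ge\kappa_m/4$. Checking the coordinates in $S$ and outside $S$ separately gives

$$v_S=\sigma_m\sum_{j\notin S}v_{S\cup\{j\}}+\gamma_m\mathbf 1+\tfrac12v_S.\tag{8}$$

A *pass* carries out this decomposition. The players outside $S$ speak in turn, player $j$ splitting off $c\sigma_mv_{S\cup\{j\}}$. If $j$ sends 1, the round moves at once to position $S\cup\{j\}$. If all send 0, the first member of $S$ speaks and splits off $c\gamma_m\mathbf 1$. If he sends 1, the round resets. Otherwise the vector is $(c/2)v_S$, and another pass begins at position $S$.

*Position $S$, with $|S|=n-1$.* The process *stops*. From then on everybody sends 0, player $n$ does not bet, and all beliefs are correct. The same prescription applies after message histories outside the tree.

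LEMMA 5: *There are constants $C_1>0$ and $\beta\in(0,1)$, depending only on $n$, such that, conditional on the start of a round with parameter $K$:*

(i) *the round resets or stops almost surely, under $\mu$ and under each $\mu_i$;*

(ii) *it stops with $\mu$-probability at most $C_1K^{1-n}$;*

(iii) *it stops with $\mu_i$-probability at least $\beta$, for every $i$.*

PROOF: During the opening, the speaker's coordinate is at least $c/2$. The true probability of an interruption is therefore at most $\kappa_1$.

During a pass at $S$, the coordinate of each speaker outside $S$ is at least $c/2$, by (8). The true probability of moving to a larger set is thus at most $2d\sigma_m\kappa_{m+1}\le2\kappa_{m+1}$. If the member of $S$ speaks, the round resets with true probability

$$\frac{\gamma_m}{\gamma_m+\kappa_m/2}\ge\frac13.$$

So a pass is repeated with $\mu$-probability at most $2/3$. Under each $\mu_i$ it is repeated with probability exactly $1/2$. This proves (i).

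Summing over passes, the true probability of advancing from size $m$ to size $m+1$ before a reset is at most $6\kappa_{m+1}$. The probability of stopping is then at most $\prod_{m=1}^{n-1}6\kappa_m\le(6\cdot4^{n-2}/K)^{n-1}$, which proves (ii).

For (iii), follow a branch that adds the players other than $i$ one at a time, without repeating a pass. Since $i$ stays outside $S$, the conditional $\mu_i$-probability of this branch is

$$\frac1{2n}\prod_{m=1}^{n-2}\sigma_m\ge(4n)^{1-n}.$$

*Q.E.D.*

### 6.3. *Putting the Rounds Together*

Use parameters $K_1\le K_2\le\cdots$ in successive rounds. The resulting system is rational for all discount factors. Players $1,\dots,n-1$ are indifferent. After every history, player $n$ assigns to $*$ probability either 0 or $1/(2n)$. No strategy gives him a positive subjective expected payoff, and his own strategy gives zero.

By Lemma 5, each $\mu_i$ is carried by the countable set of paths on which the process stops. Each of these paths has positive probability under every $\mu_j$, so the beliefs are mutually absolutely continuous. On a path that stops in round $k$, $D=1/\kappa_{n-1}=K_k$. Consequently

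$$T(r)\le n(1-\beta)^{\#\{k:\,K_k\le r\}}.\tag{9}$$

Let $z^0$ be the path from the start of a round on which all messages are 0. Along it, player $n$ bets and loses once every $n$ periods. Take $\varepsilon$ and $l$ from Lemma 4.

From the start of round $k$, the history $z^0(l)$ has true probability at least $1-l4^{n-2}/K_k$. Thus, whenever $K_k$ is large enough, round $k$ starts out of equilibrium. Nor does the continuation at that date play $\varepsilon$-like any $\varepsilon$-Nash equilibrium.

PROOF OF THEOREM 2(ii): For each integer $j\ge j_0$, where $j_0\ge2n$, use

$$N_j=\Big\lceil\frac{\psi(2^{j+1})+\log n}\beta\Big\rceil$$

consecutive rounds with parameter $2^j$. If $2^j\le r<2^{j+1}$ and $j\ge j_0$, then (9) gives $T(r)\le ne^{-\beta N_j}\le e^{-\psi(r)}$.

By monotonicity of $\psi$,

$$\int_{2^{j+1}}^{2^{j+2}}\psi(r)r^{-n}dr\ge2^{1-2n}\,\psi(2^{j+1})\,2^{-j(n-1)}.$$

Hence $\sum_jN_j2^{-j(n-1)}<\infty$. Choose $j_0$ so large that $C_1\sum_{j\ge j_0}N_j2^{-j(n-1)}\le\theta$.

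By Lemma 5, the process then stops with true probability at most $\theta$. Otherwise, almost surely, infinitely many rounds start and their parameters tend to infinity. Along such a path play does not converge to equilibrium. *Q.E.D.*

Finally, take $K_k=K$ for all $k$, with $K$ large. Then $D=K$, every round starts out of equilibrium, and the true expected number of rounds is at least $K^{n-1}/C_1$. This completes the proof of Theorem 3.

## 7. REMARKS

### 7.1. *What the Criterion Does and Does Not Weaken*

The hypothesis of Theorem 2(i) implies the Kalai–Lehrer assumption. It therefore does not escape the impossibility results of Nachbar or of Foster and Young. Its role is to derive that assumption from a limit on differences of opinion.

It does not imply a grain of truth. In Example 2.2 with constant $\eta_t=\eta<1/2$, the disagreement is bounded. Yet the ratio of the subjective to the true probability of waiting more than $t$ periods is $(2-2\eta)^{-t}$, which tends to zero.

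### 7.2. *Randomization and Partial Agreement*

If all strategies are pure, mutually absolutely continuous beliefs are correct from the outset, by Theorem 1(iii). Theorem 2 has content when players randomize. Theorems 1(i), 1(ii), and 3(i) apply equally to pure strategies with mistaken beliefs.

It is also enough that components of the beliefs agree. Suppose that each $f^i_j$, $j\ne i$, represents a mixture giving positive weight to a conjecture $g^i_j$, and put $g^i_i=f_i$. If the system with beliefs $g^i$ satisfies the hypothesis of Theorem 2(i), then $\mu\ll\mu_{g^i}\ll\mu_i$. Taking $g^i=f$ recovers the grain of truth condition on strategies.

### 7.3. *Moves of Nature*

Suppose that nature tosses a coin in every period and that all players hold the same false belief about its bias. Their agreement can be perfect while their predictions remain wrong. The positive results depend on each random move being correctly assessed by at least one of those whose beliefs are compared.

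### 7.4. *The Scope of the Lower Bounds*

The sharpness statements concern guarantees over all games. In the game of Section 6, all players but one are indifferent. Particular payoff functions may allow weaker conditions, and we do not determine the threshold for a given game.

## REFERENCES

AUMANN, R. J., AND S. HART (1986): "Bi-Convexity and Bi-Martingales," *Israel Journal of Mathematics*, 54, 159–180.

BAR-YOSSEF, Z., T. S. JAYRAM, R. KUMAR, AND D. SIVAKUMAR (2004): "An Information Statistics Approach to Data Stream and Communication Complexity," *Journal of Computer and System Sciences*, 68, 702–732.

BLACKWELL, D., AND L. DUBINS (1962): "Merging of Opinions with Increasing Information," *Annals of Mathematical Statistics*, 33, 882–886.

FOSTER, D. P., AND H. P. YOUNG (2001): "On the Impossibility of Predicting the Behavior of Rational Agents," *Proceedings of the National Academy of Sciences*, 98, 12848–12853.

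GOSSNER, O. (2011): "Simple Bounds on the Value of a Reputation," *Econometrica*, 79, 1627–1641.

JORDAN, J. S. (1993): "Three Problems in Learning Mixed-Strategy Nash Equilibria," *Games and Economic Behavior*, 5, 368–386.

KALAI, E., AND E. LEHRER (1993a): "Rational Learning Leads to Nash Equilibrium," *Econometrica*, 61, 1019–1045.

——— (1993b): "Subjective Equilibrium in Repeated Games," *Econometrica*, 61, 1231–1240.

KAUHANEN, J., P. KOSKELA, J. MALÝ, J. ONNINEN, AND X. ZHONG (2003): "Mappings of Finite Distortion: Sharp Orlicz-Conditions," *Revista Matemática Iberoamericana*, 19, 857–872.

LEVY, Y. J. (2015): "Limits to Rational Learning," *Journal of Economic Theory*, 160, 1–23.

LOOMIS, L. H., AND H. WHITNEY (1949): "An Inequality Related to the Isoperimetric Inequality," *Bulletin of the American Mathematical Society*, 55, 961–962.

MILLER, R. I., AND C. W. SANCHIRICO (1999): "The Role of Absolute Continuity in 'Merging of Opinions' and 'Rational Learning'," *Games and Economic Behavior*, 29, 170–190.

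NACHBAR, J. H. (1997): "Prediction, Optimization, and Learning in Repeated Games," *Econometrica*, 65, 275–309.

NORMAN, T. W. L. (2022): "The Possibility of Bayesian Learning in Repeated Games," *Games and Economic Behavior*, 136, 142–152.

NYARKO, Y. (1998): "Bayesian Learning and Convergence to Nash Equilibria without Common Priors," *Economic Theory*, 11, 643–655.

SANDRONI, A. (1998): "Necessary and Sufficient Conditions for Convergence to Nash Equilibrium: The Almost Absolute Continuity Hypothesis," *Games and Economic Behavior*, 22, 121–147.

SHIRYAYEV, A. N. (1984): *Probability*. New York: Springer-Verlag.

WYETH, C., M. HUTTER, J. LEIKE, AND J. TAYLOR (2025): "Limit-Computable Grains of Truth for Arbitrary Computable Extensive-Form (Un)Known Games," arXiv:2508.16245.
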